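# A two-point proof of safe screening for support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening discards training points of a kernel SVM before the optimum is known. The rule of Zimmert, Schroeder de Witt, Kerg and Kloft [1] rests on the theorem that the duality gap bounds the squared distance to the optimal weight vector. We deduce it from a stronger statement that involves no optimum: the squared distance between the weight vectors of *any two* feasible dual points is at most the sum of their gaps. The proof bounds the hinge loss by an affine function, swaps the two points and adds. It holds for every positive semi-definite kernel and gives the sharp constant.

## 1 Introduction

Training a kernel support vector machine is expensive on large samples, although many dual variables typically end at one of their two bounds. A solver that recognizes such variables early can fix them and continue with a smaller problem. A test for this is called *safe* if it never errs.

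Zimmert et al. [1] obtain a safe test from the following theorem. Let $D$ be the dual objective, $G_D$ the duality gap, $\omega(\alpha)$ the weight vector of a feasible dual point $\alpha$, and $k_{ii}$ a diagonal entry of the kernel matrix. Then the primal and dual optima $w^*$ and $\alpha^*$ satisfy

$$\|\omega(\alpha)-w^*\|\le\sqrt{G_D(\alpha)},\qquad |\nabla D(\alpha^*)_i-\nabla D(\alpha)_i|\le\sqrt{k_{ii}\,G_D(\alpha)}.$$

In this paper we replace $\alpha^*$ by an arbitrary feasible point $\beta$ and prove

$$\|\omega(\alpha)-\omega(\beta)\|^2\le G_D(\alpha)+G_D(\beta).$$

Because this statement is symmetric, a single estimate proves it. That estimate uses no derivative, conjugate, auxiliary optimization problem or strong convexity. The theorem follows because the gap vanishes at $\alpha^*$. We also prove this textbook fact, so the only outside tools are elementary calculus and the Cauchy–Schwarz inequality.

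## 2 Related Work

Safe screening originates with El Ghaoui et al. [2] and was brought to SVM samples by Ogawa et al. [3]. The proof in [1] transfers the gap to the primal space and shows that it is strongly convex there, using linear programming duality and Danskin's theorem to handle singular kernel matrices. It then applies a first-order optimality condition and strong duality.

Strong convexity of the primal objective alone gives the larger radius $\sqrt{2G_D}$, as in Shibagaki et al. [4]. Raj et al. [5] recover the factor $\sqrt2$ within a general framework. Johnson and Guestrin [6] and Tran et al. [7] construct safe balls for wider classes of problems. The ball of [7] contains the distance bound as a special case and is obtained by applying a refined Fenchel–Young inequality twice.

The shortest earlier argument we know is that of Gladin and Ibodova [8, §4.1]; see also [5, Lemma 3] and, for nearest-point problems, [9]. It bounds the squared distance by the Frank–Wolfe gap, which is known to equal the duality gap [10]. Remark 4.4 compares it with ours.

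Swapping two points and adding is the classical device for proving uniqueness in monotone variational inequalities [11]. We apply it directly to the definition of the SVM gap. We have not seen the resulting two-point inequality stated, though it may well be folklore.

## 3 Problem Setup and Notation

Take samples $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$, a feature map $\phi$ into a real Hilbert space $\mathcal H$, and $C>0$. Put $z_i:=y_i\phi(x_i)$, so that $\|z_i\|^2=k_{ii}$. For $\alpha\in\mathbb R^n$ and $w\in\mathcal H$ write

$$\omega(\alpha):=\sum_i\alpha_iz_i,\qquad s(\alpha):=\sum_i\alpha_i,\qquad L(w):=C\sum_i[1-\langle z_i,w\rangle]_+,$$

where $[t]_+:=\max(0,t)$. As in [1], the primal problem minimizes $P$ over $\mathcal H$ and the dual problem maximizes $D$ over $[0,C]^n$, where

$$P(w):=\tfrac12\|w\|^2+L(w),\qquad D(\alpha):=s(\alpha)-\tfrac12\|\omega(\alpha)\|^2.$$

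Thus $\nabla D(\alpha)_i=1-\langle z_i,\omega(\alpha)\rangle$, and the duality gap is

$$G_D(\alpha):=P(\omega(\alpha))-D(\alpha)=\|\omega(\alpha)\|^2+L(\omega(\alpha))-s(\alpha).$$

Our basic tool is the inequality $C[t]_+\ge bt$ for $0\le b\le C$. Summed over the samples, it gives

$$L(w)\ \ge\ \sum_i\beta_i\bigl(1-\langle z_i,w\rangle\bigr)=s(\beta)-\langle\omega(\beta),w\rangle\qquad(w\in\mathcal H,\ \beta\in[0,C]^n).\tag{1}$$

Let $\alpha^*$ be any dual optimum; one exists by compactness. The following standard facts are quoted without proof in [1].

**Lemma 3.1.** *(a) If $\nabla D(\alpha^*)_i>0$ then $\alpha_i^*=C$, and if $\nabla D(\alpha^*)_i<0$ then $\alpha_i^*=0$.*

*(b) $G_D(\alpha^*)=0$, and $w^*:=\omega(\alpha^*)$ is the unique minimizer of $P$.*

*Proof.* If (a) failed, a small feasible change of $\alpha_i^*$ would increase $D$. For (b), take $\beta=\alpha^*$ in (1) and add $\frac12\|w\|^2$ to get

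$$P(w)\ge D(\alpha^*)+\tfrac12\|w-w^*\|^2 .$$

By (a), this instance of (1) is an equality term by term at $w=w^*$. Hence $P(w^*)=D(\alpha^*)<P(w)$ for all $w\ne w^*$. □

## 4 Bounding the Distance between Two Weight Vectors

We first prove the two-point inequality. Its two corollaries are the main theorem of [1].

**Proposition 4.1.** *For all $\alpha,\beta\in[0,C]^n$,*

$$\|\omega(\alpha)-\omega(\beta)\|^2\le G_D(\alpha)+G_D(\beta).$$

*Proof.* Let $u=\omega(\alpha)$ and $v=\omega(\beta)$. By (1),

$$G_D(\alpha)=\|u\|^2+L(u)-s(\alpha)\ \ge\ \langle u-v,u\rangle+s(\beta)-s(\alpha).$$

Swap $\alpha$ and $\beta$ and add. The terms in $s$ cancel, and the inner products sum to $\|u-v\|^2$. □

**Corollary 4.2.** *For all $\alpha\in[0,C]^n$, we have $\|\omega(\alpha)-w^*\|\le\sqrt{G_D(\alpha)}$.*

*Proof.* Take $\beta=\alpha^*$ and use Lemma 3.1(b). □

**Corollary 4.3.** *For all $\alpha\in[0,C]^n$ and all $i$, we have $|\nabla D(\alpha^*)_i-\nabla D(\alpha)_i|\le\sqrt{k_{ii}\,G_D(\alpha)}$.*

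*Proof.* The left side equals $|\langle z_i,\omega(\alpha)-w^*\rangle|$. Apply Cauchy–Schwarz and Corollary 4.2. □

This completes the proof of the theorem.

**Remark 4.4 (Comparison).** In our notation, with $d=\alpha^*-\alpha$, the argument of [8] reads

$$\max_{\beta\in[0,C]^n}\nabla D(\alpha)^T(\beta-\alpha)\ \ge\ \nabla D(\alpha)^Td\ =\ \|\omega(d)\|^2+\nabla D(\alpha^*)^Td\ \ge\ \|\omega(d)\|^2 .$$

To reach Corollary 4.2 this way, one solves the maximization and identifies its value with $G_D(\alpha)$, expands the gradient around $\alpha^*$, and applies first-order optimality. One also needs $w^*=\omega(\alpha^*)$ from Lemma 3.1(b). Given that same lemma, Proposition 4.1 replaces the three steps by one substitution and a symmetry.

The saving over [8] is much smaller than the saving over [1]. At $\beta=\alpha^*$ our proof and that of [8] discard the same nonnegative terms, and first-order optimality still enters ours once, in Lemma 3.1. The gain is that the two inequalities above become one inequality used twice, and the conclusion is stronger. For two arbitrary points, Corollary 4.2 and the triangle inequality give only $\bigl(\sqrt{G_D(\alpha)}+\sqrt{G_D(\beta)}\bigr)^2$, which can be twice our bound.

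We did not need the strong convexity result [1, Proposition 4.1]. For completeness we prove it too, by the usual partial minimization argument [12, §3.2.5]. On $W:=\omega([0,C]^n)$ define

$$G_P(w):=\min\{G_D(\alpha):\alpha\in[0,C]^n,\ \omega(\alpha)=w\}.$$

The minimum is attained by compactness. Since $G_P$ need not be differentiable, we read the gradient in [1] as an arbitrary subgradient.

**Proposition 4.5.** *$G_P$ is strongly convex on $W$ with parameter $2$. In particular, for $u,v\in W$ and every subgradient $\xi$ of $G_P$ at $v$,*

$$G_P(u)\ge G_P(v)+\langle\xi,u-v\rangle+\|u-v\|^2.$$

*Proof.* Let $\alpha$ and $\beta$ attain $G_P(u)$ and $G_P(v)$, and let $0<t<1$. The function $G_D-\|\omega(\cdot)\|^2=L\circ\omega-s$ is convex, and

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2.$$

Therefore

$$G_P(tu+(1-t)v)\le G_D(t\alpha+(1-t)\beta)\le tG_P(u)+(1-t)G_P(v)-t(1-t)\|u-v\|^2,$$

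which is the first claim. The left side is at least $G_P(v)+t\langle\xi,u-v\rangle$. Subtract $G_P(v)$, divide by $t$ and let $t\to0$. □

## 5 Safe screening and the error of f-safe shrinking

Fix a feasible $\alpha$ and write $g:=\nabla D(\alpha)$ and $G:=G_D(\alpha)$. Corollary 4.3 and Lemma 3.1(a) give the screening rule of [1], for every dual optimum:

$$\boxed{\,g_i>\sqrt{k_{ii}G}\ \Rightarrow\ \alpha_i^*=C,\qquad g_i<-\sqrt{k_{ii}G}\ \Rightarrow\ \alpha_i^*=0.\,}$$

The *f-safe shrinking* heuristic of [1] multiplies these thresholds by a factor $f<1$. Keeping one term that our proof discarded bounds the error this causes. For $g_i\neq0$, let $e_i$ be the error of the predicted value: $e_i:=C-\alpha_i^*$ if $g_i>0$, and $e_i:=\alpha_i^*$ if $g_i<0$.

**Corollary 5.1.** *If $0<f\le1$, $k_{ii}>0$ and $|g_i|>f\sqrt{k_{ii}G}$, then*

$$e_i\le\Bigl(\frac1f-f\Bigr)\sqrt{G/k_{ii}}.$$

*Proof.* Suppose $e_i>0$. For $w=\omega(\alpha)$ and $\beta=\alpha^*$, the $i$th term of (1) has slack $C[g_i]_+-\alpha_i^*g_i=|g_i|e_i$. Retaining it in the proof of Proposition 4.1 gives

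$$G\ge\|\omega(\alpha)-w^*\|^2+|g_i|e_i>0 .$$

Since $e_i>0$, Lemma 3.1(a) gives $g_i\nabla D(\alpha^*)_i\le0$, and so

$$|g_i|\le|g_i-\nabla D(\alpha^*)_i|\le\sqrt{k_{ii}}\,\|\omega(\alpha)-w^*\|.$$

Hence $e_i\le G/|g_i|-|g_i|/k_{ii}$. The right side decreases in $|g_i|$ and equals the claimed bound at $|g_i|=f\sqrt{k_{ii}G}$. □

## 6 A Tight Example

Take $n=1$, $k_{11}=1$, $C\ge1$ and $\alpha=0$. Then $D(a)=a-a^2/2$, so $\alpha^*=1$, $g_1=1$ and $G=C$.

**Example A.** For $\beta=C$ we have $G_D(\beta)=C^2-C$, so both sides of Proposition 4.1 equal $C^2$. For $C=1$, Corollaries 4.2 and 4.3 are equalities as well.

**Example B.** Let $0<f<1$ and $1<C<f^{-2}$. The heuristic predicts the value $C$ and errs by $C-1$, so no factor $f<1$ is safe in general. As $C\uparrow f^{-2}$, both this error and the bound of Corollary 5.1 tend to $f^{-2}-1$.

## 7 Conclusion and Outlook

Once it is stated symmetrically, the screening theorem of [1] follows from one affine lower bound on the hinge loss. The same bound yields strong duality and a sharp estimate for the error of a single f-safe removal. We leave open how such errors accumulate when a solver removes many points in succession.
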